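# Contextual Bandits with Generalized Linear Payoff Functions: The Price of a Rough Link

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear payoffs, $K$ actions, and $d$-dimensional features fixed in advance, the regret over $T$ rounds is $\tilde O(\sqrt{dT})$, where $K$ enters only through logarithms. We study what remains of this rate when the linear payoff passes through a known increasing link whose slope lies between two positive constants. For links of Hölder smoothness $\beta\in[1,2]$, we give an efficient algorithm with regret
$$\tilde O\left(\sqrt{dT}+d^{(1+\beta)/2}\,T^{1-\beta/2}\right).$$
For each $\beta$ we construct one link for which this bound is optimal whenever $K,T\ge d^2$, up to $d^{o(1)}$ and logarithmic factors, even with i.i.d. contexts. In particular, a link whose slope varies by one percent can force regret $d^{1-o(1)}\sqrt T$ with only $d^2$ actions, essentially the rate for infinitely many actions. In the same range, the leaky ReLU forces at least $d^{3/4-o(1)}\sqrt T$. If the same $K$ feature vectors are offered on every round, we show that $\tilde O(\sqrt{dT})$ is attainable under the slope condition alone.

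## 1 INTRODUCTION

A contextual bandit learner repeatedly sees one feature vector for each of $K$ actions, picks an action, and observes the reward of that action only. When expected rewards are linear in the features, two rates govern the problem. With infinitely many actions, the optimal regret is of order $d\sqrt T$ [Dani et al., 2008]. With polynomially many actions and features chosen in advance, it is of order $\sqrt{dT}$ [Auer, 2002, Chu et al., 2011]. Both statements ignore logarithms.

Rewards are seldom exactly linear, and Chu et al. [2011] close by asking what can be done when no linear function predicts them. We consider a very mild departure. The expected reward is $g(x^\top\theta^*)$, where $g$ is a known increasing link with slope bounded above and below, so a linear predictor still identifies the best action. The rate $d\sqrt T$ survives this change [Filippi et al., 2010]. Since the link alters differences between rewards by at most a constant factor, one might expect the rate $\sqrt{dT}$ to survive too.

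We show that it does not, and that the loss is governed by the smoothness of the link. For $K,T\ge d^2$ and features chosen in advance, the minimax regret for the worst link of smoothness $\beta\in[1,2]$ is
$$\sqrt{dT}+d^{(1+\beta)/2}\,T^{1-\beta/2}, \tag{1}$$
up to $d^{o(1)}$ and factors logarithmic in $K$ and $T$ (Theorems 1 and 2). To this accuracy there are three regimes.

- For $\beta=2$, which includes the logistic link, the rate is $\sqrt{dT}$ throughout.
- For $1<\beta<2$, the rate $\sqrt{dT}$ begins only at $T=d^{\beta/(\beta-1)}$.
- For $\beta=1$, the rate is $d\sqrt T$ at every such horizon, so having only $d^2$ actions gives no advantage.

The lower bound uses i.i.d. contexts from a known distribution, and the model is exactly specified. Its link is built for the purpose, but familiar links also lose a power of $d$. Any leaky ReLU forces regret $d^{3/4-o(1)}\sqrt T$ for $K,T\ge d^2$ (Theorem 3).

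Finally, we show that the loss requires changing contexts. With $K$ fixed feature vectors, every link with slope bounded above and below admits regret $\tilde O(\sqrt{dT})$ (Theorem 4).

## 2 PREVIOUS WORK

Auer [2002] introduced the device of dividing the rounds into stages, so that the rewards within each stage are independent. Chu et al. [2011] combined it with ridge regression to obtain SupLinUCB, and proved an $\Omega(\sqrt{dT})$ lower bound for $T\ge d^2$. Li et al. [2019] sharpened the logarithmic factors. For linear payoffs, Hanna et al. [2023] reduce i.i.d. contexts to a fixed action set. Theorems 2 and 4 show that, with a link and polynomially many actions, these two settings can differ by a factor $d^{1/2-o(1)}$. Jin [2026] studies linear payoffs whose features depend on the learner's past. That difficulty is absent from our instances.

For generalized linear payoffs, Filippi et al. [2010] obtain $\tilde O(d\sqrt T)$ regret, and Foster and Rakhlin [2020] obtain $\tilde O(\sqrt{dKT})$. The closest result to our upper bound is the $\tilde O(\sqrt{dT})$ bound of Li et al. [2017]. It requires a bounded second derivative, i.i.d. contexts with a nondegenerate covariance, and a horizon that is large in terms of $d$ and the smallest eigenvalue. Jun et al. [2021] improve the confidence bounds for the logistic link, under a condition on the largest leverage in the sample. Our Lemma 1 is in that spirit. Theorem 1 needs no distributional assumption on the features and covers every $\beta\in[1,2]$.

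For general payoff classes, Russo and Van Roy [2013] bound the regret by the square root of $T$ times the eluder dimension times the metric entropy. Both quantities are $\tilde O(d)$ here. SupLinUCB removes one of the two factors for linear classes with few actions. Theorem 2 shows that this is impossible in general, even for generalized linear classes.

Dividing (1) by $T\sqrt d$ gives $T^{-1/2}+(d/T)^{\beta/2}$, a rate familiar from the estimation of smooth functionals [Koltchinskii and Zhilova, 2021]. Priors with matching moments also come from functional estimation [Lepski et al., 1999, Cai and Low, 2011]. Those lower bounds do not transfer directly to a learner that chooses its samples, as Theorem 4 illustrates.

Du et al. [2020] and Lattimore et al. [2020] use nearly orthogonal features to hide a good action behind a small misspecification. We use such features too, built from the polynomial designs of Nisan and Wigderson [1994]. We have no misspecification to hide behind. The main new step is to make one known scalar function erase the traces of the good action, whichever action it is.

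Our trimming step is the outlier removal procedure of Dunagan and Vempala [2004]. The estimator for fixed actions uses multilevel Monte Carlo [Giles, 2008] and, as in Camilleri et al. [2021], a separate robust estimate for each action.

## 3 PROBLEM SETTING

On round $t\in[T]$ the learner sees $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$ with $\|x_{t,a}\|\le1$. It chooses $a_t$ and receives $r_{t,a_t}\in[0,1]$. The features are fixed before play begins, which covers i.i.d. contexts by conditioning. Given the features, the rewards are independent and
$$\mathbf E[r_{t,a}]=g(x_{t,a}^\top\theta^*)$$
for an unknown $\theta^*$ with $\|\theta^*\|\le1$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_a g(x_{t,a}^\top\theta^*)-g(x_{t,a_t}^\top\theta^*)\Big).$$
We call $x^\top\theta^*$ the *index* of $x$.

A *link* is a function $g:\mathbb R\to\mathbb R$ all of whose difference quotients lie in $[\kappa,1]$, for some $\kappa>0$. For $\beta\in[1,2]$, the link is *$(\beta,L)$-smooth* if for each $z$ there is a number $\dot g(z)\in[\kappa,1]$ with
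$$|g(z+h)-g(z)-\dot g(z)h|\le L|h|^\beta\quad\text{for all }h. \tag{2}$$
Every link is $(1,1)$-smooth. Condition (2) also holds when $|g'(z)-g'(z')|\le L|z-z'|^{\beta-1}$ for all $z,z'$. Only the values of $g$ on $[-1,1]$ affect the rewards, so the logistic function qualifies once it is extended outside that interval by its tangent lines.

The learner knows $g,\kappa,\beta,L$ and $T$. We write $\|x\|_A=\sqrt{x^\top Ax}$ and $\iota=\ln(2KT/\delta)$, where $\delta\in(0,1)$ is the failure probability. The notation $\tilde O$ hides powers of $\iota$ and treats $\kappa,L$ as constants.

## 4 THE ALGORITHM

Following Auer [2002] and Chu et al. [2011], we use a base estimator inside a master algorithm. With a nonlinear link, a sample of high leverage can bias the estimates for other actions. Our base estimator therefore sets such samples aside.

Write $z_\tau=x_{\tau,a_\tau}$ and $r_\tau=r_{\tau,a_\tau}$. For a set $C$ of rounds, let $A(C)=I+\sum_{\tau\in C}z_\tau z_\tau^\top$. Given $w\in(0,1]$, call $C$ *flat* if $\|z_\tau\|_{A(C)^{-1}}\le w$ for all $\tau\in C$. Enlarging a set can only decrease these norms, so a union of flat sets is flat. Every set $\Psi$ therefore has a largest flat subset, which we call its *core*.

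**Algorithm 1** BaseGLM$(\Psi,w)$

1. Set $C\leftarrow\Psi$.
2. While some $\tau\in C$ has $\|z_\tau\|_{A(C)^{-1}}>w$, delete one such $\tau$.
3. Return $A=A(C)$ and the solution $\hat\theta$ of
$$G(\theta):=\kappa\theta+\sum_{\tau\in C}g(z_\tau^\top\theta)z_\tau=\sum_{\tau\in C}r_\tau z_\tau .$$

Step 2 never deletes a member of a flat subset, so it ends at the core. The map $G$ is the gradient of a smooth, strongly convex function. Thus $\hat\theta$ exists, is unique, and can be found by convex minimization.

The master algorithm uses the parameters
$$\Lambda=d\ln(1+T),\qquad S=\max\{1,\lceil\log_4(T/\Lambda)\rceil\},\qquad \alpha=\sqrt{\tfrac12\ln(2KT^2S/\delta)},$$
$$b=\frac{\alpha+1}{\kappa},\qquad \rho(w)=bw+\frac{L\sqrt d}{\kappa}(bw)^\beta .$$

**Algorithm 2** SupGLM

Start with $\Psi^1=\dots=\Psi^S=\emptyset$. On round $t$, set $\hat A_1=[K]$ and do the following for $s=1,\dots,S$.

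1. Let $(A,\hat\theta)=\text{BaseGLM}(\Psi^s,2^{-s})$.
2. If some $a\in\hat A_s$ has $\|x_{t,a}\|_{A^{-1}}>2^{-s}$, play the first such $a$, add $t$ to $\Psi^s$, and end the round.
3. Otherwise set $\hat A_{s+1}=\{a\in\hat A_s: x_{t,a}^\top\hat\theta\ge\max_{a'\in\hat A_s}x_{t,a'}^\top\hat\theta-2\rho(2^{-s})\}$.

If no stage ends the round, play the first action of $\hat A_{S+1}$.

## 5 REGRET ANALYSIS

### 5.1 Analysis for BaseGLM

**Lemma 1.** *Fix $\Psi$ and the vectors $z_\tau$, and suppose the rewards $r_\tau$, $\tau\in\Psi$, are independent with means $g(z_\tau^\top\theta^*)$. Let $Y$ be a fixed finite set containing these vectors. With probability at least $1-2|Y|e^{-2\alpha^2}$, every $x\in Y$ with $\|x\|_{A^{-1}}\le w$ satisfies*
$$|x^\top(\hat\theta-\theta^*)|\le\rho(w).$$

*Proof.* We compare $\hat\theta$ with the estimate obtained by linearizing at $\theta^*$. All sums run over the core. Put
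$$\eta_\tau=r_\tau-g(z_\tau^\top\theta^*),\qquad H=\kappa I+\sum\dot g(z_\tau^\top\theta^*)z_\tau z_\tau^\top,\qquad e=H^{-1}\Big(\sum\eta_\tau z_\tau-\kappa\theta^*\Big).$$
Since $H\succeq\kappa A$, every vector $y$ satisfies
$$\|H^{-1}y\|^2+\sum(y^\top H^{-1}z_\tau)^2=\|H^{-1}y\|_A^2\le\kappa^{-2}\|y\|_{A^{-1}}^2 .$$
Hoeffding's inequality, a union bound and $\|\theta^*\|\le1$ now give, with the stated probability,
$$|y^\top e|\le b\|y\|_{A^{-1}}\quad\text{for all }y\in Y. \tag{3}$$

Let $\xi_\tau$ be the signed remainder in (2) at $z=z_\tau^\top\theta^*$ and $h=z_\tau^\top e$. By (3), flatness, and $\sum\|z_\tau\|_{A^{-1}}^2\le d$,
$$\|\xi\|^2\le L^2b^{2\beta}\sum\|z_\tau\|_{A^{-1}}^{2\beta}\le L^2b^{2\beta}w^{2\beta-2}d .$$
The definition of $e$ gives $G(\theta^*+e)-G(\hat\theta)=\sum\xi_\tau z_\tau$. Take the inner product with $v=\theta^*+e-\hat\theta$ and use the lower bound on the slope of $g$:
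$$\kappa\|v\|_A^2\le\sum\xi_\tau z_\tau^\top v\le\|\xi\|\,\|v\|_A .$$
Hence $|x^\top(\hat\theta-\theta^*)|\le|x^\top e|+w\|v\|_A\le\rho(w)$. □

The next lemma shows that setting samples aside does not increase the order of the number needed.

**Lemma 2.** *Suppose $\Psi\subseteq[T]$ is built one round at a time, and each added round $\tau$ has $\|z_\tau\|_{A(C)^{-1}}>w$, where $C$ is the core just before the addition. Then $|\Psi|\le2\Lambda/w^2$.*

*Proof.* Let $f(E)=\ln\det A(E)$. A deletion in step 2 of Algorithm 1 multiplies the determinant by at most $1-w^2$. If $C$ is the core of $\Psi$ and $C\subseteq E\subseteq\Psi$, then $C$ is also the core of $E$. Running step 2 on $E$ shows that
$$f(E)-f(C)\ge w^2|E\setminus C|. \tag{4}$$

Suppose adding $\tau$ enlarges the core from $C$ to $C'$, and let $k=|C'\setminus C|\ge1$. Then $\tau\in C'$, by the maximality of $C$. Applying (4) before the addition, with $E=C'\setminus\{\tau\}$, gives $f(C')-f(C)\ge(k-1)w^2$. We also have
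$$f(C')-f(C)\ge f(C\cup\{\tau\})-f(C)\ge\ln(1+w^2)\ge w^2/2 .$$
Together these give $f(C')-f(C)\ge kw^2/2$.

Sum over all enlargements, and apply (4) to the final $\Psi$. The result is $w^2|\Psi|/2\le f(\Psi)\le\Lambda$. □

### 5.2 Analysis for SupGLM

**Lemma 3.** *With probability at least $1-\delta$, every set $\hat A_{s+1}$ that is formed contains a best action, and each of its members has regret at most $4\rho(2^{-s})$ on that round.*

*Proof.* Draw $S+1$ independent copies of the table of rewards. When an action is chosen at stage $s$, read its reward from table $s$, using table $S+1$ if no stage ends the round. This does not change the law of the process.

Step 2 at stage $s$ depends only on $\hat A_s$ and on feature vectors, since cores do not depend on rewards. The set $\hat A_s$ is computed from earlier stages. By induction on $t$, the sets $\Psi^1,\dots,\Psi^s$ and the actions played in them are functions of tables $1,\dots,s-1$.

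Conditionally on those tables, Lemma 1 therefore applies to $\Psi^s$ at any fixed time, with $Y$ the set of all $KT$ feature vectors. By the choice of $\alpha$, its conclusion holds for all $s$ and $t$ with probability at least $1-\delta$.

On this event, all estimates in step 3 are accurate to $\rho(2^{-s})$. So a best action survives, and every survivor has index within $4\rho(2^{-s})$ of it. The claim follows because $g$ is 1-Lipschitz. □

**Theorem 1.** *For every $(\beta,L)$-smooth link and every sequence of features fixed in advance, with probability at least $1-\delta$, SupGLM has*
$$\mathrm{Reg}_T=O\left(\frac{\iota}{\kappa}\sqrt{dT}+\frac{L\iota^3}{\kappa^3}\,d^{(1+\beta)/2}\,T^{1-\beta/2}\right).$$

*Proof.* If $T\le\Lambda$, the regret is at most $T\le\sqrt{\Lambda T}$. Otherwise $T/\Lambda\le4^S\le4T/\Lambda$. Since $\rho(1)\ge1$, Lemmas 2 and 3 give
$$\mathrm{Reg}_T\le\sum_{s=1}^S8\Lambda4^s\rho(2^{1-s})+4T\rho(2^{-S})
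=O\left(b\sqrt{\Lambda T}+\frac{SLb^\beta\sqrt d}{\kappa}\Lambda^{\beta/2}T^{1-\beta/2}\right).$$
Substitute $b=O(\sqrt\iota/\kappa)$, $\Lambda\le d\iota$ and $S=O(\iota)$. □

## 6 A NEARLY MATCHING LOWER BOUND

In this section rewards are Bernoulli, and contexts are drawn i.i.d. from a distribution known to the learner.

**Theorem 2.** *For every $\beta\in[1,2]$ and $\gamma\in(0,1/4]$ there is a $(\beta,\gamma)$-smooth link, with difference quotients in $[(1-\gamma)/5,(1+\gamma)/5]$, that has the following property. For every $\epsilon>0$, all sufficiently large $d$, and all $K,T\ge d^2$, there is a context distribution on which every algorithm has, for some $\|\theta^*\|\le1$,*
$$\mathbf E[\mathrm{Reg}_T]\ge\max\left\{c_1\sqrt{dT},\ d^{(1+\beta)/2-\epsilon}\,T^{1-\beta/2}\right\}.$$
*Here $c_1>0$ is an absolute constant.*

We give one action an advantage $\Delta$. Because there are many more actions than dimensions, this also moves the indices of the other actions by roughly $\Delta/\sqrt d$. In the linear case, these traces let the learner find the good action quickly. We add a small random term to the index in each context, chosen so that the link cancels the traces. No context appears often enough for the learner to decode its random term.

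### 6.1 A Hidden Action

Throughout, $d$ is large and $T\ge d^2$. We take $K=d^2$, since further actions can be duplicates.

Let $\ell=\lceil\sqrt{\ln d}\,\rceil$, and let $q$ be the largest power of two with $q^{2\ell}\le d/2$. Put
$$D=5\ell,\qquad m=D+1,\qquad J=\lfloor d/(3q^4)\rfloor .$$
Then $\ln q=\Theta(\sqrt{\ln d})$ and $q^\ell\ge2^{-\ell}\sqrt{d/2}$. It follows that
$$q=d^{o(1)},\quad (q/D)^\ell=d^{1/2-o(1)},\quad J=d^{1-o(1)},\quad m^2\le q,\quad q^D\ge d^2. \tag{5}$$

Identify the actions with $d^2$ distinct polynomials of degree at most $D$ over $\mathbb F_q$. Let $\psi_v\in\{0,1\}^{q^2}$ be the indicator of the graph of $v$, and let $k_{uv}=\psi_u^\top\psi_v$. Then $k_{uu}=q$, and $k_{uv}\in\{0,\dots,D\}$ for $u\ne v$. The vector $\bar{\mathbf 1}=(1/q,\dots,1/q)\in\mathbb R^{q^2}$ has norm one and satisfies $\bar{\mathbf 1}^\top\psi_v=1$.

The context $j$ is uniform on $[J]$. In context $j$, action $v$ has the unit feature vector
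$$x_{j,v}=\tfrac1{\sqrt3}\big(1,\ q^{-\ell/2}\psi_v^{\otimes\ell},\ q^{-1}e_j\otimes\psi_v^{\otimes2}\big),$$
which uses $1+q^{2\ell}+Jq^4\le d$ coordinates.

Given an action $u$, numbers $z_0$ and $\sigma>0$, and $q^2\times q^2$ matrices $\Phi_1,\dots,\Phi_J$, which we call *masks*, let
$$\theta^*=\sqrt3\Big(z_0,\ \sigma q^{\ell/2}\psi_u^{\otimes\ell},\ q\sum_je_j\otimes\Phi_j\Big).$$
The indices are then
$$x_{j,v}^\top\theta^*=z_0+\sigma k_{uv}^\ell+\psi_v^\top\Phi_j\psi_v . \tag{6}$$

Write $\Delta=\sigma q^\ell$. The masks are drawn independently, before play begins, from a distribution $\pi_u$ supported on matrices with $q\|\Phi\|_F\le\mu$. The last term of (6) is then at most $\mu$ in absolute value. Fix an algorithm, and let $P_u$ be the resulting law of the transcript of contexts, actions and rewards.

We will use the following bound on the divergence between Bernoulli distributions:
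$$\mathrm{kl}(p'\|p)\le\tfrac{16}3(p'-p)^2\quad\text{for }p\in[\tfrac14,\tfrac34]. \tag{7}$$

**Lemma 4.** *Let $g(0)=1/2$, with difference quotients in $[\kappa,1/4]$. Suppose*
$$0\le z_0\le\tfrac14,\qquad J\mu^2\le\tfrac1{16},\qquad 8\mu\le\Delta\le\frac{d}{100\sqrt T}.$$
*Let $Q_u$ be obtained from $P_u$ by changing the mean reward of action $u$ by at most $\Delta$, in a way that may depend on the context and the masks. Suppose there is one law $Q$ with $\mathrm{TV}(Q_u,Q)\le1/10$ for every $u$. Then some $\theta^*$ with $\|\theta^*\|\le1$ has $\mathbf E[\mathrm{Reg}_T]\ge\kappa\Delta T/8$.*

*Proof.* We have $\|\theta^*\|^2\le3(z_0^2+\Delta^2+J\mu^2)\le1$, so all true means lie in $[1/4,3/4]$.

Let $N_u$ count the plays of $u$, and choose $u$ with $\mathbf E_Q[N_u]\le T/d^2$. The event $E=\{N_u\le10T/d^2\}$ has $Q(E)\ge0.9$, and so $Q_u(E)\ge0.8$.

Let $P'_u$ use the true means for the first $\lfloor10T/d^2\rfloor$ plays of $u$ and the changed means afterwards. Then $P'_u(E)=P_u(E)$. Conditioning on the masks and using the chain rule with (7),
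$$\mathrm{KL}(Q_u\|P'_u)\le\frac{10T}{d^2}\cdot\frac{16}3\Delta^2<0.006 .$$
Pinsker's inequality gives $P_u(E)\ge0.7$.

On $E$, at least $T/2$ rounds play an action other than $u$. By (6), each of them loses at least $\kappa(\Delta-\sigma D^\ell-2\mu)\ge\kappa\Delta/2$. The bound thus holds on average over the masks, and hence for some choice of them. □

### 6.2 Proof of Theorem 2

**The link.** Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Choose $c_0\in(0,1/4]$ such that $c_0|\varphi'|$ and $c_0|\varphi''|$ are at most $1/2$ everywhere.

Let $d_0$ be a large absolute constant. For each pair $(d,T)$ of powers of two with $d\ge d_0$ and $T\ge d^2$, set
$$R=\lceil\log_2(20d)\rceil,\quad M=(R+1)m,\quad \mu=\tfrac14\sqrt{J/T},\quad \lambda=\frac{\mu}{q^2M},\quad \sigma=\frac{c_0\gamma\lambda^\beta}{D^\ell},$$
$$W_{d,T}(z)=\sigma\sum_{i=0}^{qM}(i\bmod m)^\ell\,\varphi\Big(\frac{z-z_0}{\lambda}-i\Big).$$
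This function vanishes outside an open interval of length $\lambda(qM+1)\le\sqrt{d/T}$. These lengths, summed over all pairs, total at most $12/\sqrt{d_0}\le1/4$. We can therefore choose the offsets $z_0=z_0(d,T)$ so that the intervals are disjoint and lie in $(0,1/4)$. Define
$$W=\sum_{d,T}W_{d,T},\qquad g(z)=\tfrac12+\tfrac15\big(z-W(z)\big).$$

The function $W$ is a sum of bumps that do not overlap. A bump $f$ of width $\lambda\le1$ has $|f'|\le\gamma\lambda^{\beta-1}/2$ and $|f''|\le\gamma\lambda^{\beta-2}/2$. Hence $W$ is $\gamma$-Lipschitz. This gives the claim about difference quotients, and it gives (2) for $\beta=1$ with $\dot g=1/5$.

For $\beta>1$, the series of derivatives converges uniformly, and each bump satisfies
$$|f'(z+h)-f'(z)|\le\gamma\min\{\lambda^{\beta-1},\lambda^{\beta-2}|h|\}\le\gamma|h|^{\beta-1}.$$
Two points meet at most two bumps, so $g'$ has Hölder constant at most $2\gamma/5$. Thus $g$ is $(\beta,\gamma)$-smooth.

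**The masks.** Fix one pair $(d,T)$. We split $\psi_u$ into additive secret shares. Draw $\zeta_0,\dots,\zeta_R\in\{0,\dots,m-1\}^{q^2}$ uniformly, subject to
$$\zeta_0+\dots+\zeta_R\equiv\psi_u\pmod m .$$
Let $\phi=\zeta_0+\dots+\zeta_R$, with the sum taken over the integers, and let $\pi_u$ be the law of $\Phi=\lambda\phi\bar{\mathbf 1}^\top$. Then $q\|\Phi\|_F\le\lambda q^2M=\mu$.

Consider an action $v\ne u$ in context $j$. The integer $i=\phi_j^\top\psi_v$ lies in $[0,qM]$, and $i\bmod m=k_{uv}$. By (6), the index is $z=z_0+\lambda i+\sigma k_{uv}^\ell$. Since $\sigma k_{uv}^\ell\le\lambda/4$, this point lies on the flat top of bump $i$, where $W(z)=\sigma k_{uv}^\ell$. The trace of $u$ cancels exactly, and the mean reward is
$$p+\tfrac\lambda5\,\phi_j^\top\psi_v,\qquad\text{where } p=\tfrac12+\tfrac{z_0}5 . \tag{8}$$

Let $Q_u$ use formula (8) for $v=u$ as well. With $i=\phi_j^\top\psi_u$, this changes the mean of $u$ by
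$$\tfrac15\big|\Delta-W(z_0+\lambda i+\Delta)\big|\le\tfrac15(\Delta+\sigma D^\ell+\gamma\Delta)\le\Delta .$$
Let $Q$ use (8) with all shares independent and uniform. This law does not depend on $u$.

**The masks cannot be decoded.** By a Chernoff bound, some context appears more than $2T/J$ times with probability at most $Je^{-T/(3J)}\le de^{-d/3}\le1/20$. Condition on a context sequence for which this does not happen.

We pass from $Q_u$ to $Q$ by changing the law of one $\phi_j$ at a time, conditioning on the others. Under either law, any $R$ of the $R+1$ shares are independent and uniform. Every polynomial of degree at most $R$ in $\phi_j$ therefore has the same expectation under both.

The vector $\phi_j$ affects $n\le2T/J$ rewards. It moves each of their means from $p$ by a linear function of $\phi_j$ of size at most $\mu/5$, and $n(\mu/5)^2\le1/200$. By Lemma 5 in the appendix, each change costs at most $2^{-R}$ in total variation. Hence
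$$\mathrm{TV}(Q_u,Q)\le\tfrac1{20}+J2^{-R}\le\tfrac1{10}.$$

**The regret.** We have $J\mu^2=J^2/(16T)\le1/16$ and $\Delta\le\lambda\sqrt d\le d/(100\sqrt T)$. By (5),
$$\Delta T=c_0\gamma\lambda^\beta(q/D)^\ell\,T=d^{(1+\beta)/2-o(1)}\,T^{1-\beta/2},$$
where the $o(1)$ term does not depend on $T$. If $\Delta\ge8\mu$, Lemma 4 gives the second bound in the theorem. If $\Delta<8\mu$, then $\Delta T\le2\sqrt{dT}$, and for large $d$ the second bound follows from the first.

For general $d$ and $T$, round both down to powers of two, pad the features with zeros, and ignore the extra rounds. This loses only a constant factor, which $d^{-\epsilon}$ absorbs.

The first bound is classical. Suppose $T\ge d\ge2$, and one of $d$ Bernoulli arms, chosen uniformly, has mean $\frac12+\frac14\sqrt{d/T}$ while the rest have mean $\frac12$. Then every algorithm has expected regret at least $c_1\sqrt{dT}$ [Auer et al., 2002, Theorem 5.1 and its proof]. We realize this instance with the constant features $e_1,\dots,e_d$, taking $\theta^*$ to be a suitable multiple of one of them. □

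### 6.3 A Single Kink

A link with one kink can cancel the traces on average over the mask. This is enough to rule out the rate $\sqrt{dT}$.

**Theorem 3.** *Fix $\nu\in(0,1)$ and let $g(z)=\frac12+\frac14\max\{z,\nu z\}$. For every $\epsilon>0$, all sufficiently large $d$, and all $K,T\ge d^2$, there is a context distribution on which every algorithm has $\mathbf E[\mathrm{Reg}_T]\ge d^{3/4-\epsilon}\sqrt T$ for some $\|\theta^*\|\le1$.*

*Proof.* Write $g(z)=\frac12+\frac\nu4(z+\gamma z_+)$, where now $\gamma=1/\nu-1$. Use the features of Section 6.1 with
$$z_0=0,\qquad \mu=\frac{J^{1/4}}{10\sqrt T},\qquad \lambda=\frac{\mu}{11q^2},\qquad \sigma=\frac{\lambda\min\{1,\gamma\}}{2mD^\ell}.$$
By (5), $\Delta=d^{3/4-o(1)}/\sqrt T$, and the numerical conditions of Lemma 4 hold for large $d$.

Let $h(k)=\sigma k^\ell$, so that $h(D)\le\lambda/2$. For $i\in\{0,\dots,m\}$, put
$$f_i(k)=\lambda\big(1-2(k-i)^2\big),\qquad \bar f_i(k)=-f_i(k)-2\lambda m^2 .$$
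On $\{0,\dots,D\}$ all these functions are at most $-\lambda$, except that $f_i(i)=\lambda$.

To draw a mask, choose each $i\le D$ with probability
$$p_i=\frac{2\,(h(D)-h(i))}{\gamma\,(\lambda+h(i))}\le\frac1m,$$
and choose $i=m$ with the remaining probability. Then toss a fair coin to decide whether $\psi_v^\top\Phi\psi_v$ equals $f_i(k_{uv})$ for all $v$ or $\bar f_i(k_{uv})$ for all $v$.

With $y=\psi_u-i\bar{\mathbf 1}$, the first option is realized by $\Phi=\lambda(\bar{\mathbf 1}\bar{\mathbf 1}^\top-2yy^\top)$, and the second by $-\Phi-2\lambda m^2\bar{\mathbf 1}\bar{\mathbf 1}^\top$. Since $\|y\|\le2\sqrt q$, both matrices have Frobenius norm at most $11\lambda q=\mu/q$.

For $v\ne u$ and $k=k_{uv}$, the index $z$ is positive only when the mask is $f_k$. So
$$\mathbf E[z+\gamma z_+]=h(k)-\lambda m^2+\tfrac\gamma2p_k(\lambda+h(k))=h(D)-\lambda m^2 .$$
The average mean reward is thus a number $p$ that depends on neither $u$ nor $v$. Let $Q_u$ give action $u$ mean $p$, which is a change of at most $\Delta$. Let $Q$ give every action mean $p$.

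Under $Q_u$, action $v$ in context $j$ has mean $p+\xi(\Phi_j,v)$, where $|\xi|\le\mu$ and $\mathbf E_{\pi_u}[\xi(\Phi,v)]=0$. Let $\mathcal H_t$ be the transcript before round $t$. By the independence of the masks and (7),
$$\sum_jI(\Phi_j;\mathcal H_t)\le I(\Phi_1,\dots,\Phi_J;\mathcal H_t)\le\tfrac{16}3T\mu^2 .$$

Let $\bar\xi_t$ be the posterior mean of $\xi$ at the context $j_t$ and the action of round $t$. By Pinsker's inequality, $\bar\xi_t^2$ is at most $2\mu^2$ times the divergence of the posterior of $\Phi_{j_t}$ from $\pi_u$. As $j_t$ is uniform and independent of the past, $\mathbf E[\bar\xi_t^2]\le\frac{32}3T\mu^4/J$. The chain rule now gives
$$\mathrm{KL}(Q_u\|Q)\le\tfrac{16}3\sum_t\mathbf E[\bar\xi_t^2]\le57\,T^2\mu^4/J<0.006 .$$
So $\mathrm{TV}(Q_u,Q)\le1/10$, and Lemma 4 applies. □

## 7 FIXED ACTIONS

In Section 6 each feature vector is available on only about $T/J$ rounds. Without such a limit, the learner can sample a few actions heavily and use them to remove the bias caused by the link.

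**Theorem 4.** *Suppose $x_{t,a}=x_a$ for all $t$. For every link, there is an algorithm with $\mathrm{Reg}_T=O(\kappa^{-1}\iota^3\sqrt{dT})$ with probability at least $1-\delta$.*

*Proof.* We may assume $d\le T$. Run phases indexed by $n$, starting at the first power of two that is at least $d$ and doubling each time. In phase $n$, apply Lemma 6 in the appendix to the surviving actions, with failure probability $\delta/T$. This takes $O(\iota n)$ rounds and estimates every surviving index to within a known radius $\rho_n=O(\kappa^{-1}\iota^2\sqrt{d/n})$. Discard the actions whose estimates are more than $2\rho_n$ below the largest.

With probability at least $1-\delta$ all estimates are accurate, so a best action always survives. The first phase costs $O(\min\{T,\iota d\})$. Each later phase has $n\le2T$ and costs $O(\iota n\rho_{n/2})$. Summing this geometric series gives the bound. □

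## 8 CONCLUSIONS

For generalized linear payoffs with features fixed in advance and $K,T\ge d^2$, we determined the minimax regret for the worst link of each smoothness $\beta\in[1,2]$, up to $d^{o(1)}$ and logarithmic factors. It moves from $\sqrt{dT}$ to $d\sqrt T$ as $\beta$ falls from two to one. For a fixed set of actions, smoothness is not needed to attain $\tilde O(\sqrt{dT})$.

Our bounds leave three questions open. We do not know whether the factor $d^{o(1)}$ can be made polylogarithmic. We have not determined the dependence on $K$ below $d^2$. For the leaky ReLU, we have only placed the exponent of $d$ between $3/4$ and $1$.

## References

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

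S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

R. Camilleri, K. Jamieson, and J. Katz-Samuels. High-dimensional experimental design and kernel bandits. In *ICML*, 2021.

W. Chu, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandits with linear payoff functions. In *AISTATS*, 2011.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 2004.

S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. In *NIPS*, 2010.

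D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

O. Hanna, L. F. Yang, and C. Fragouli. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. In *COLT*, 2023.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. In *ICML*, 2021.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2021.

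T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in b andits and in RL with a generative model. In *ICML*, 2020.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

L. Li, Y. Lu, and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. In *ICML*, 2017.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In *COLT*, 2019.

N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 1994.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

## A TECHNICAL LEMMAS

The first lemma is a moment matching bound that allows adaptive sampling.

**Lemma 5.** *Consider an interaction in which a hidden vector $\phi$ affects only $n$ designated Bernoulli rewards. The $i$th has mean $p+\xi_i(\phi)$, where $p\in[1/4,3/4]$ and $\xi_i$ is a linear function determined by the transcript preceding that reward. Let two finitely supported priors on $\phi$ agree on all moments of degree at most $R$. Suppose $|\xi_i|\le\bar\xi$ on their supports and $n\bar\xi^2\le1/24$. Then the two laws of the transcript are within $2^{-R}$ in total variation.*

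*Proof.* Let $P_0$ be the law under which all designated rewards have mean $p$. Let $r_i$ be the $i$th of them, and put $y_i=(r_i-p)/(p(1-p))$. Given $\phi$, the transcript has density
$$\prod_{i=1}^n\big(1+\xi_i(\phi)y_i\big)=\sum_{k=0}^nE_{k,n}(\phi)$$
with respect to $P_0$. Here $E_{k,i}$ is the $k$th elementary symmetric polynomial in $\xi_1y_1,\dots,\xi_iy_i$.

For a fixed transcript, $E_{k,n}$ is a polynomial of degree at most $k$ in $\phi$. So the terms with $k\le R$ cancel between the two priors.

Under $P_0$, the variable $y_i$ has conditional mean zero and conditional variance at most 6. From $E_{k,i}=E_{k,i-1}+\xi_iy_iE_{k-1,i-1}$ we get
$$\mathbf E_0[E_{k,i}^2]\le\mathbf E_0[E_{k,i-1}^2]+6\bar\xi^2\,\mathbf E_0[E_{k-1,i-1}^2].$$
By induction, $\mathbf E_0[E_{k,n}^2]\le\binom nk(6\bar\xi^2)^k\le4^{-k}$. The total variation distance is therefore at most
$$\max_\phi\sum_{k>R}\mathbf E_0|E_{k,n}(\phi)|\le2^{-R}.\qquad\square$$

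**Lemma 6.** *Let $X$ be a set of at most $K$ feature vectors that can be played repeatedly, and let $n=2^h\ge d$ for an integer $h$. Using $(h+1)n$ plays from $X$, one can estimate all $x^\top\theta^*$, $x\in X$, to within*
$$O\Big(\kappa^{-1}(h+1)\sqrt{d/n}\,\ln\big(2K(h+1)/\delta\big)\Big)$$
*with probability at least $1-\delta$.*

*Proof.* Work in the span of $X$. By the theorem of Kiefer and Wolfowitz [1960], there is a distribution $\pi$ on $X$ such that $V=\mathbf E_{z\sim\pi}[zz^\top]$ satisfies $x^\top V^{-1}x\le d$ for all $x\in X$.

For each level $k=0,\dots,h$, draw $N_k=n/2^k$ actions independently from $\pi$, and play each $2^k$ times. Replace each reward by a Bernoulli variable with that mean, so that repeated plays are identically distributed. For one draw $z$, let $U_i$ be $g^{-1}$ of the average of its first $2^i$ rewards. Put $U_{-1}=0$, and record $Y=U_k-U_{k-1}$.

Since $g^{-1}$ is $\kappa^{-1}$-Lipschitz, $\mathbf E[\,|U_i-z^\top\theta^*|\mid z]\le\kappa^{-1}2^{-i/2}$. Hoeffding's inequality, together with $|z^\top\theta^*|\le1$ at level zero, also gives
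$$\mathbf E[\,|Y|^j\mid z]\le j!\,(B2^{-k/2})^j\quad\text{for all }j\ge2,\qquad\text{with }B=O(1/\kappa).$$

Fix $x\in X$ and let $c(z)=x^\top V^{-1}z$. Then $|c|\le d$, $\mathbf E[c^2]\le d$, and $\mathbf E[c(z)z^\top\theta^*]=x^\top\theta^*$. Our estimate is
$$\hat u=\sum_{k=0}^h\frac1{N_k}\sum_{\text{draws at level }k}c(z)\,\mathbf 1\{c(z)^2\le dN_k\}\,Y .$$

To bound the bias, let $k(z)$ be the largest $k\le h$ with $c(z)^2\le dN_k$. It exists because $n\ge d$, and it satisfies $2^{-k(z)}\le1/n+2c(z)^2/(dn)$. The levels telescope in expectation, giving $\mathbf E[\hat u]=\mathbf E[c(z)U_{k(z)}]$. By Cauchy–Schwarz,
$$|\mathbf E[\hat u]-x^\top\theta^*|\le\kappa^{-1}\sqrt{\mathbf E[c^2]\,\mathbf E[2^{-k(z)}]}\le\kappa^{-1}\sqrt{3d/n}.$$

To bound the fluctuations, let $Z_1,\dots,Z_{N_k}$ be the independent terms at level $k$, including the factor $1/N_k$. For all $j\ge2$,
$$\sum_i\mathbf E|Z_i|^j\le N_k^{1-j}\,d\,(dN_k)^{(j-2)/2}\,j!\,(B2^{-k/2})^j=j!\,\omega^j,\qquad\text{where }\omega=B\sqrt{d/n}.$$
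Under this moment condition, Bernstein's inequality [Boucheron et al., 2013, Theorem 2.10] states that $\sum_iZ_i$ is within $\omega(2\sqrt y+y)$ of its mean with probability at least $1-2e^{-y}$. A union bound over the levels and over $x\in X$ completes the proof. □
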